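\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{desideratum}{Desideratum}
\newtheorem{assumption}{Assumption}
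\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On the Identifiability of Latent Action Policies\\ under Stochastic Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-regularized \emph{latent action policy learning} (LAPO) is known to identify discrete actions when transitions are deterministic and the population objective is minimized exactly. We remove both restrictions. If the encoder has a margin and the entropy weight exceeds an explicit threshold, the same objective identifies the actions exactly under stochastic transitions, even when the noise far outweighs the effect of the actions. Our three support conditions are necessary whenever there is a spare code, and the threshold is sharp up to an absolute constant in the worst case. We also prove a finite-sample error bound that allows different actions to produce the same transition, and we show that no method achieves a better rate.
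\end{abstract}

\section{Introduction \& background}\label{sec:intro}
Videos of skilled behavior are plentiful, but they rarely record the actions that were taken. \emph{Latent action policy learning} (LAPO)~\cite{schmidt} supplies the missing labels with an autoencoder. An \emph{inverse dynamics model} (IDM) $\hat q(\hat a\mid x,x')$ compresses a transition $(x,x')$ into a discrete code $\hat a$, and a \emph{forward dynamics model} (FDM) $\hat g(x,\hat a)$ tries to reconstruct $x'$. A policy is then trained to predict the codes, and a few labeled transitions translate codes into actions. Genie~\cite{bruce} and LAPA~\cite{ye} use this recipe at scale.

Lachapelle~\cite[Theorem 1]{lachapelle} showed that, when the entropy of the IDM is penalized, the learned code is an injective function of the true action. That theorem needs $x'$ to be a deterministic function of the state and the action, and it concerns exact minimizers with infinite data. Noise is a serious obstacle, because the autoencoder is rewarded for encoding it. Nikulin et al.~\cite{nikulin} observed that LAPO fails in the presence of distractors. Zhang et al.~\cite{zhang} and Lee et al.~\cite{lee} proved that linear latent action models do encode the noise, and studied remedies such as action supervision and paired views. Schur~\cite{schur} obtained identifiability for stochastic transitions at the population level. His result requires the number $k$ of actions to be known and the data to come from at least $k$ sufficiently diverse, identified demonstrators.

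We show that Lachapelle's objective can cope with noise using a single policy, no labels, and only an upper bound on $k$. To encode noise, an IDM must divide the transitions of one action among several codes. If it cannot switch codes arbitrarily fast, it must be uncertain somewhere, and it pays in entropy. We prove that the gain in reconstruction is at most \emph{linear} in this entropy, so a finite weight removes the incentive entirely. Our results need the actions to be at least approximately readable from transitions. They do not cover the heavily overlapping kernels that several demonstrators can resolve in~\cite{schur}.

Several ingredients come from earlier work. Connected supports are used to identify discrete variables in~\cite{kong,lachapelle}. Entropy minimization is a classical way to keep decision boundaries away from data~\cite{grandvalet}. Wei et al.~\cite{wei} showed that expansion turns local consistency of a classifier into consistency on a whole class, and our Lemma~\ref{lem:rigid} is a version of their idea for the entropy penalty. Their objective uses the number of classes and a balance constraint, and has no reconstruction term that rewards splitting a class. For finite samples we use exponential moments in the manner of~\cite{tzhang}, and Assouad's method~\cite{assouad}.

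\medskip
\noindent\textbf{Contributions.} We extend the model and desiderata of~\cite{lachapelle} to stochastic transitions (Sections~\ref{sec:dgp}--\ref{sec:obj}) and show that arbitrarily weak noise breaks the original guarantee (Section~\ref{sec:unident}). Section~\ref{sec:ident} then gives an exact identifiability theorem with a converse, whose noiseless case contains the theorem of~\cite{lachapelle} (Theorem~\ref{thm:exact}), an error bound for approximate minimizers, finite samples and overlapping actions (Theorem~\ref{thm:rate}), and a matching lower bound (Theorem~\ref{thm:lower}). We also settle, for global minimizers, a conjecture of~\cite{lachapelle} on vector quantization (Remark~\ref{rem:vq}).

\section{Identifiability analysis of LAPO with noise}
\subsection{Data-generating process}\label{sec:dgp}
Let $\X:=[0,1]^d$, $\X':=[0,1]^{d'}$ and $\A:=\{1,\dots,k\}$ with $k\ge2$. The triple $(x,a,x')$ follows an \emph{arbitrary} Borel distribution on $\X\times\A\times\X'$. We discard unused actions, so every action has positive probability. The policy is $\pi(a\mid x)$. The learner sees only $z:=(x,x')\in\Z:=\X\times\X'$. Norms and distances are Euclidean, and logarithms are natural. Define the mean dynamics, the noise, its variance and its radius by
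\[
g(x,a):=\E[x'\mid x,a],\qquad \eps:=x'-g(x,a),\qquad V:=\E\norm{\eps}^2,\qquad R:=\operatorname{ess\,sup}\norm{\eps}.
\]
The law of $\eps$ may depend on both $x$ and $a$. The model of~\cite{lachapelle} has $R=0$.

\medskip
\noindent\textbf{Support notation.} We write $\mu_a$ for the law of $z$ given $a$, $\Z_a$ for its support, and $\X_a$ for the support of the law of $x$ given $a$. We measure how well each $\mu_a$ holds together with a three-set isoperimetric inequality of the kind used in~\cite{lovasz}.

\begin{definition}[Bottleneck constant]\label{def:kappa}
For $r>0$, let $K(r)$ be the least $K\ge0$ such that
\[
\min\{\mu_a(A),\mu_a(B)\}\le K\,\mu_a\big(\Z\setminus(A\cup B)\big)
\]
for all $a\in\A$ and all Borel sets $A,B$ with $\dist(A,B)\ge r$. If there is no such $K$, let $K(r):=\infty$. Set $\kappa(r):=2+4K(r)$.
\end{definition}

By Lemma~\ref{lem:kappa}, $\kappa(r)$ is finite whenever the sets $\Z_a$ are connected. If each $\mu_a$ is an $L$-Lipschitz image of a standard Gaussian, then $\kappa(r)\le2+8L/r$ in every dimension.

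\subsection{Desiderata}\label{sec:des}
An IDM draws a code $\hat a\in\hat\A:=\{1,\dots,\hat k\}$ from $\hat q(\cdot\mid z)$, independently of $a$ given $z$. Throughout, $\hat k\ge k$. The following requirements are those of~\cite{lachapelle}, written so that they make sense when $x'$ is random.

\begin{desideratum}[Determinism]\label{d1}
The distribution $\hat q(\cdot\mid z)$ is a point mass for every $z\in\bigcup_a\Z_a$.
\end{desideratum}
\begin{desideratum}[Disentanglement]\label{d2}
Some map $v:\A\to\hat\A$ satisfies $\hat q(v(a)\mid z)=1$ for all $a\in\A$ and $z\in\Z_a$.
\end{desideratum}
\begin{desideratum}[Informativeness]\label{d3}
This map $v$ is one-to-one.
\end{desideratum}

Desideratum~\ref{d2} now asks the code to ignore the noise as well as the state. For approximate statements we use
\[
\err(\hat q):=\min_{v:\A\to\hat\A\ \text{injective}}\Prob\big(\hat a\ne v(a)\big).
\]
A continuous IDM meets all three desiderata if and only if $\err(\hat q)=0$.

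\medskip
\noindent\textbf{Statistical efficiency.} Let $v$ attain this minimum and let $\psi:\hat\A\to\A$ be a left inverse of $v$. The triples $(x,\psi(\hat a),x')$ and $(x,a,x')$ differ with probability at most $\err(\hat q)$. Hence the pseudo-labeled videos reproduce the labeled distribution, including the policy and the transition kernel, to within $\err(\hat q)$ in total variation. Action labels are needed only to learn the finite table $\psi$.

\subsection{The entropy-regularized objective with a margin}\label{sec:obj}
We keep the loss of~\cite{lachapelle}. For $\beta>0$, with $H$ the Shannon entropy, let
\[
\ell(z):=\sum_{j\in\hat\A}\hat q(j\mid z)\norm{x'-\hat g(x,j)}^2+\beta H(\hat q(\cdot\mid z)),\qquad \Loss(\hat g,\hat q):=\E\,\ell(z).
\]
As in that paper, $\G$ consists of the FDMs $\hat g:\X\times\hat\A\to\X'$ that are continuous in $x$, and $\Q$ of the IDMs that are continuous in $z$. We sort the IDMs by how quickly they switch codes.

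\begin{definition}[IDM hypothesis space $\Q_r$]\label{def:Q}
An IDM has margin $r>0$ if the sets $C_j:=\{z:\hat q(j\mid z)\ge3/4\}$ are pairwise at distance at least $r$. The members of $\Q$ with margin $r$ form $\Q_r$.
\end{definition}

An IDM with $L$-Lipschitz probabilities has margin $1/(2L)$. By compactness, every member of $\Q$ has some positive margin. We study the problem
\begin{equation}\label{prob}
\min_{\hat g\in\G,\ \hat q\in\Q_r}\Loss(\hat g,\hat q).
\end{equation}
The value $V$ serves as a benchmark. Indeed, since $\E[\eps\mid x,a]=0$, any pair that meets Desideratum~\ref{d2} has
\begin{equation}\label{eq:bench}
\Loss(\hat g,\hat q)=V+\E\norm{\hat g(x,v(a))-g(x,a)}^2\ge V.
\end{equation}

\begin{remark}\label{rem:vq}
Lachapelle~\cite[Remark 1]{lachapelle} conjectured that a vector-quantized encoder~\cite{oord} can change its code within a connected component of the data. For global minimizers in the deterministic setting, the answer depends on the commitment loss. Without it, such jumps occur as soon as there is a spare code. With it, they never occur. See Proposition~\ref{prop:vq}, which also extends Theorem~\ref{thm:rate} to these encoders.
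\end{remark}

\subsection{Potential sources of unidentifiability}\label{sec:unident}
Two examples show why a margin is needed once we leave the exact, noiseless setting. In both, $a$ is uniform on $\{0,1\}$ and independent of $x$.

\begin{example}[Arbitrarily weak noise]\label{ex:noise}
Let $0<r\le R\le1/2$. Let $x$ be constant and $x'=(a,R+u)$, where $u$ is independent of $a$ and uniform on $[-R,R]$. Use four codes $(b,s)\in\{0,1\}\times\{\pm1\}$. Given $z$, draw $b$ with mean $x'_1$ and, independently, draw $s$ with mean $(x_2'-R)/r$ clipped to $[-1,1]$. This IDM lies in $\Q_r$. Decode $(b,s)$ as $(b,R+sR/2)$. Since $\E[us]=R/2-r^2/(6R)\ge R/3$,
\[
\Loss\le V-R\,\E[us]+\frac{R^2}{4}+\beta\frac rR\log2\le V-\frac{R^2}{12}+\beta\frac rR\log 2 .
\]
If $\beta\le R^3/(12r)$, this is less than $V$, so by~\eqref{eq:bench} no solution of Problem~\eqref{prob} meets Desideratum~\ref{d2}. Letting $r\to0$ shows that minimization over the full class $\G\times\Q$ fails for every $\beta$, however small $R>0$ is.
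\end{example}

\begin{example}[Approximate minimizers]\label{ex:approx}
Let $x$ be uniform on $[0,1]$, $x'=a$ and $\hat k=2$. Encode and decode with the labeling $\hat a=a$ for $x\le1/2-r$ and with $\hat a=1-a$ for $x\ge1/2+r$, and interpolate linearly in between. The loss tends to its minimum $0$ as $r\to0$, yet $\err(\hat q)=1/2$.
\end{example}

\subsection{Main identifiability results}\label{sec:ident}
Our first four assumptions are the stochastic counterparts of those in~\cite{lachapelle}.

\begin{assumption}[Continuous mean]\label{a1}
Each $g(\cdot,a)$ has a continuous version $\X\to\X'$, which we fix.
\end{assumption}
\begin{assumption}[Disjoint supports]\label{a2}
The sets $\Z_a$ are pairwise disjoint. We write $r_0>0$ for the least distance between two of them.
\end{assumption}
\begin{assumption}[Connected supports]\label{a3}
Each $\Z_a$ is connected.
\end{assumption}
\begin{assumption}[Distinct means]\label{a4}
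For all $a\ne b$, some $x\in\X_a\cap\X_b$ has $g(x,a)\ne g(x,b)$.
\end{assumption}

None of these limits the size of the noise relative to the effect of the actions. For instance, an action may move one pixel slightly while all the other pixels are redrawn uniformly at random.

\begin{theorem}[Exact identifiability]\label{thm:exact}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, $\hat k\ge k$, $0<r<r_0$, and
\[
\beta>2R^2\kappa(r)\qquad(\text{with }0\cdot\infty:=0).
\]
\begin{enumerate}
\item Problem~\eqref{prob} has a solution, and every solution meets Desideratum~\ref{d1}.
\item If Assumption~\ref{a3} also holds, the threshold $2R^2\kappa(r)$ is finite. Every solution then meets Desideratum~\ref{d2} and satisfies $\hat g(x,v(a))=g(x,a)$ for all $a\in\A$ and $x\in\X_a$.
\item If Assumptions~\ref{a3} and~\ref{a4} also hold, every solution meets Desideratum~\ref{d3}.
\end{enumerate}
Conversely, suppose Assumption~\ref{a1} holds, $\hat k>k$, and one of Assumptions~\ref{a2}--\ref{a4} fails. Then for all small enough $r$ and all $\beta>0$, Problem~\eqref{prob} either has no solution or has one that violates a desideratum.
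\end{theorem}

This contains Theorem~1 of~\cite{lachapelle}. There $R=0$ and $\Z_a$ is the graph of $g(\cdot,a)$ over $\X_a$, so the hypotheses of each part of that theorem imply those of the same part here, and every $\beta>0$ is allowed. Moreover, a minimizer over $\G\times\Q$ solves Problem~\eqref{prob} for all small $r$.

The threshold cannot be lowered in general by more than a constant factor. In Example~\ref{ex:noise}, Assumptions~\ref{a1}--\ref{a4} hold, and two sets at distance $r$ that both meet the segment $\Z_a$ leave out mass at least $r/(2R)$. Thus $K(r)\le R/r$, and Theorem~\ref{thm:exact} gives identifiability for $\beta>12R^3/r$. We saw that it fails for $\beta\le R^3/(12r)$.

Assumption~\ref{a3} excludes discrete distractors such as a randomly blinking light. When $k$ is unknown, no method can avoid this: naming the two pieces of a disconnected $\Z_a$ as two actions leaves the law of $z$ unchanged.

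\medskip
\noindent\textbf{Finite samples and overlapping actions.} We now drop Assumptions~\ref{a1}--\ref{a4}, and allow $\X=\R^d$ and $\X'=\R^{d'}$ as well as cubes. We need a tail condition and a quantitative form of Assumption~\ref{a4}.

\begin{assumption}[Sub-Gaussian noise]\label{a5}
For some $\sigma>0$, almost surely $\E[e^{\langle u,\eps\rangle}\mid x,a]\le e^{\sigma^2\norm u^2/2}$ for all $u\in\R^{d'}$.
\end{assumption}
\begin{assumption}[Shared states]\label{a6}
For some $\Delta,\gamma>0$ and all $a\ne b$,
\[
\E\big[\min\{\pi(a\mid x),\pi(b\mid x)\}\,\ind(\norm{g(x,a)-g(x,b)}\ge\Delta)\big]\ge\gamma .
\]
\end{assumption}

By Hoeffding's lemma, Assumption~\ref{a5} holds for any positive $\sigma\ge R$. For conditionally independent pixels in $[0,1]$ it holds with $\sigma=1/2$, whatever their number. Given $N$ independent transitions $z_1,\dots,z_N$ with noises $\eps_1,\dots,\eps_N$, define the normalized excess losses
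\[
\eta(\hat g,\hat q):=\frac{\Loss(\hat g,\hat q)-V}{\beta},\qquad \eta_N(\hat g,\hat q):=\frac1{\beta N}\sum_{i=1}^N\big(\ell(z_i)-\norm{\eps_i}^2\big).
\]
Minimizing $\eta_N$ is the same as minimizing the training loss $\sum_i\ell(z_i)$, which needs no labels.

\begin{theorem}[Error bound]\label{thm:rate}
Suppose Assumptions~\ref{a5} and~\ref{a6} hold, $\hat k\ge k$, $\kappa(r)\le\kappa<\infty$, $\tau\in(0,1)$, and
\[
\beta\ge16\kappa\big(\Delta^2+4\sigma^2\log(\hat k/\tau)\big).
\]
Fix $\delta\in(0,1)$ and a set $\F\subseteq\G\times\Q_r$ of $M$ pairs.\footnote{Infinite classes can be handled by covering. Suppose a pair is uniformly within $\alpha$ of a member of $\F$, both in $\ell/\beta$ and in the total variation of the IDM. Then part 2 applies to it with $\xi$ replaced by $\xi+\alpha$ and with $\alpha$ added to the error bound.} The implication
\begin{equation}\label{eq:impl}
\xi<\frac{\gamma\Delta^2}{16\beta}\quad\Longrightarrow\quad\err(\hat q)\le4\kappa\,\xi
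\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item For every pair in $\G\times\Q_r$, with $\xi=\eta(\hat g,\hat q)+2\tau$.
\item With probability at least $1-\delta$, for all pairs in $\F$ at once, with $\xi=\eta_N(\hat g,\hat q)+2\tau+4\log(M/\delta)/N$.
\item With probability at least $1-\delta$, for a minimizer of the training loss over $\F$, with $\xi=\big(\min_\F\eta+2\tau+4\log(M)/N\big)/\delta$.
\end{enumerate}
\end{theorem}

With $\tau=1/N$, the error is of order $\kappa\,(\min_\F\eta+\log(M)/N)$. The dimensions enter only through the stated parameters, and $\F$ need not contain the true model. The next result shows that both terms, with their factor $\kappa$, are unavoidable.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa\ge50$, $\beta\ge1$, $\eta_0\ge0$ and let $m,N$ be positive integers. Take $k=\hat k=2$ and $r=1/3$. There are a set $\F\subseteq\G\times\Q_r$ of $2^m$ pairs and a finite family of data-generating processes with the following properties.
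\begin{enumerate}
\item Each process has $\kappa(r)\le\kappa$ and $\min_\F\eta\le\eta_0$, and satisfies Assumptions~\ref{a5} and~\ref{a6} with $\sigma=1/2$, $\Delta=1$ and $\gamma=1/4$.
\item For every method that turns $N$ unlabeled transitions into an IDM $\hat q$, whether or not it comes from $\F$, there is a process in the family under which, with probability at least $1/7$,
\[
\err(\hat q)\ge\min\Big\{\frac{\kappa}{3200}\Big(\eta_0+\frac mN\Big),\ \frac1{64}\Big\}.
\]
\end{enumerate}
\end{theorem}

For comparison, take $N\ge2$, $\tau=1/N$, $\delta=1/10$ and $\beta=16\kappa(1+\log 2N)$ in Theorem~\ref{thm:rate}. For any $2^m$ pairs and any process with the first property, LAPO then has error at most $200\kappa(\eta_0+m/N)$ with probability at least $9/10$, provided $\kappa(\eta_0+m/N)\log N$ is below an absolute constant. In this range it is minimax optimal up to a constant factor.

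We close with two settings in which Assumption~\ref{a2} fails. In the first, the distractors are exponentially stronger than the actions. In the second, different actions may have the same effect in some states.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{a6} holds, the law of $x$ given each $a$ is an $L$-Lipschitz image of a standard Gaussian, each $g(\cdot,a)$ is $L$-Lipschitz, and $\norm{g(x,a)-g(x,b)}\le L$ everywhere.
\begin{enumerate}
\item (Gaussian distractors.) Let $\eps=(n_1/s,\ e^{\alpha s^2}n_2)$, where $0\le\alpha<1/24$ and $(n_1,n_2)\in\R^{d_1}\times\R^{d_2}$ is standard Gaussian and independent of $(x,a)$. For all $x$ and $a\ne b$, suppose $g(x,a)-g(x,b)$ has norm at least $1$ and vanishes in the last $d_2$ coordinates. Then for every $\zeta>0$ and all large $s$, uniformly in $d$ and $d_2$, there are $r$ and $\beta$ such that every pair within $e^{-s^2}$ of the infimum in~\eqref{prob} has
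\[
\err(\hat q)\le e^{-(1/8-\alpha-\zeta)s^2}.
\]
\item (Colliding actions.) Let $\eps=0$ and suppose $\Prob\big(\min_{b\ne a}\norm{g(x,a)-g(x,b)}<t\big)=o(t)$ as $t\to0$. Then, for a suitable $\beta$ of order $1/r$, the error of the pairs within $r$ of the infimum in~\eqref{prob} tends to $0$ uniformly as $r\to0$.
\end{enumerate}
\end{corollary}

For $\alpha=0$, the exponent $1/8$ is that of the Bayes classifier for two equally likely actions whose means are at distance $1$. The second part covers, for example, a uniform policy with $x$ uniform on $[0,1]^2$, $g(x,1)=x$ and $g(x,2)=(1,1)-x$, which violates the injectivity assumption of~\cite{lachapelle}. All of our guarantees are in terms of the loss attained. We do not analyze whether gradient descent reaches a small loss.

\appendix
\newpage
\section*{Appendix}
We begin with three lemmas that are used throughout. The first builds IDMs with a prescribed margin.

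\begin{lemma}\label{lem:build}
Let $B_1,\dots,B_n\subseteq\Z$, with $n\le\hat k$, be nonempty sets at pairwise distance at least $s>r$. Then some $q\in\Q_r$ has $q(j\mid z)=1$ for all $j\le n$ and $z\in B_j$.
\end{lemma}
\begin{proof}
Let $\phi_j(z):=\big(1-2\dist(z,B_j)/(s-r)\big)_+$ for $j\le n$, and $\phi_j:=0$ for $j>n$. If $\phi_i(z)>0$ and $\phi_j(\tilde z)>0$ with $i\ne j$, then $\norm{z-\tilde z}>r$. In particular, at most one $\phi_j$ is nonzero at any point. Hence
\[
q(j\mid z):=\phi_j(z)+\frac{1-\sum_i\phi_i(z)}{\hat k}
\]
is a continuous IDM with the required values. Since $\hat k\ge2$, the inequality $q(j\mid z)\ge3/4$ forces $\phi_j(z)>0$. So $q$ has margin $r$.
\end{proof}

We will often pair such an IDM with the FDM $g^*(x,j):=g(x,\min\{j,k\})$.

\begin{lemma}\label{lem:kappa}
(i) If every $\Z_a$ is compact and connected, then $K(r)<\infty$ for all $r>0$. (ii) If every $\mu_a$ is the image of a standard Gaussian under an $L$-Lipschitz map, then $K(r)\le2L/r$.
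\end{lemma}
\begin{proof}
Fix $a$ and sets $A,B$ at distance at least $r$. We may assume that both have positive $\mu_a$-measure.

(i) Cover $\Z_a$ by finitely many open balls of radius $r/4$ centered in $\Z_a$, chosen independently of $A$ and $B$. Let $c>0$ be the least of their masses. Every open ball of radius $r/2$ centered in $\Z_a$ contains one of them. On the connected set $\Z_a$, the function $\dist(\cdot,A)$ takes the value $0$ and a value at least $r$, so it equals $r/2$ at some $z_0\in\Z_a$. The open ball of radius $r/2$ around $z_0$ misses $A\cup B$. Thus $\mu_a(\Z\setminus(A\cup B))\ge c$, and $K=1/c$ works for this $a$.

(ii) Let $\nu$ be the standard Gaussian measure and $F$ the standard normal distribution function. The preimages $A',B'$ are at distance at least $s:=r/L$. Write $\nu(A')=F(t_0)$. The Gaussian isoperimetric inequality~\cite{borell} states that the open $s$-neighborhood of $A'$ has measure at least $F(t_0+s)$. This neighborhood misses $B'$, so $\nu(B')\le1-F(t_0+s)$ and
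\[
\nu\big((A'\cup B')^c\big)\ge\int_{t_0}^{t_0+s}F'(t)\,dt .
\]
For $t\ge0$ we have $1-F(t)\le F'(t)\int_0^\infty e^{-u^2/2}du\le2F'(t)$. By symmetry, $F'\ge\frac12\min\{F,1-F\}$ everywhere. The integrand is therefore at least $\frac12\min\{\nu(A'),\nu(B')\}$, which gives the claim.
\end{proof}

From now on, write $H(z):=H(\hat q(\cdot\mid z))$ and $\bar H:=\min\{H,1\}$. The next lemma says that an IDM with a margin and low entropy is nearly a function of the action. Its constant does not depend on $\hat k$.

\begin{lemma}\label{lem:rigid}
If $\hat q$ has margin $r$ and $\kappa(r)<\infty$, then some map $v:\A\to\hat\A$ satisfies
\[
\Prob(\hat a\ne v(a))\le\kappa(r)\,\E\bar H .
\]
\end{lemma}
\begin{proof}
Let $U:=\Z\setminus\bigcup_jC_j$. We first check that
\begin{equation}\label{eq:two}
\bar H\ge1-\hat q(j\mid\cdot)\ \text{ on }C_j,\qquad \bar H\ge1/2\ \text{ on }U.
\end{equation}
Let $p:=\max_j\hat q(j\mid z)$. Then $H\ge-\log p\ge1-p$, which gives the first inequality, and also the second when $p\le1/2$. If $1/2<p<3/4$, then $H$ is at least the binary entropy of $p$, which exceeds the binary entropy of $3/4$. The latter is larger than $0.56$.

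Fix $a$. Order the codes so that $\mu_a(C_1)\ge\mu_a(C_2)\ge\cdots$, and let $v(a)$ be the first one. Put $A:=C_1\cup C_3\cup\cdots$ and $B:=C_2\cup C_4\cup\cdots$. These sets are at distance at least $r$, and the ordering gives
\[
\mu_a(A)\ge\mu_a(B)\ge\tfrac12\sum_{j\ge2}\mu_a(C_j).
\]
Hence $\sum_{j\ge2}\mu_a(C_j)\le2K(r)\mu_a(U)$. By~\eqref{eq:two},
\[
\Prob(\hat a\ne v(a)\mid a)\le\int_{C_1}\bar H\,d\mu_a+(1+2K(r))\,\mu_a(U)\le(2+4K(r))\int\bar H\,d\mu_a .
\]
Averaging over $a$ finishes the proof.
\end{proof}

We can now bound what an IDM gains by encoding the noise.

\begin{proposition}\label{prop:leak}
Suppose $R=0$ or $\kappa(r)<\infty$. Every $(\hat g,\hat q)\in\G\times\Q_r$ satisfies
\[
\Loss(\hat g,\hat q)\ge V+\big(\beta-2R^2\kappa(r)\big)\,\E H .
\]
\end{proposition}
\begin{proof}
If $R=0$, then $V=0$ and the claim is immediate. Otherwise take $v$ from Lemma~\ref{lem:rigid}, and set $D:=\{\hat a\ne v(a)\}$ and $\bar\eps:=\E[\eps\mid x,a,\hat a]$. Since $\hat g(x,\hat a)-g(x,a)$ is a function of $(x,a,\hat a)$,
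\[
\E\norm{x'-\hat g(x,\hat a)}^2\ge\E\norm{\eps-\bar\eps}^2=V-\E\norm{\bar\eps}^2\ge V-R\,\E\norm{\bar\eps}.
\]
Clearly $\E[\norm{\bar\eps}\ind_D]\le R\,\Prob(D)$. Given $(x,a)$, the vector $\bar\eps$ is constant on $D^c$ and $\eps$ has mean zero, so
\[
\E[\norm{\bar\eps}\ind_{D^c}\mid x,a]=\norm{\E[\eps\ind_{D^c}\mid x,a]}=\norm{\E[\eps\ind_{D}\mid x,a]}\le R\,\Prob(D\mid x,a).
\]
Therefore $R\,\E\norm{\bar\eps}\le2R^2\Prob(D)\le2R^2\kappa(r)\,\E H$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Lemma~\ref{lem:build}, applied to the sets $\Z_a$, gives $q^*\in\Q_r$ with $\Loss(g^*,q^*)=V$. By Proposition~\ref{prop:leak}, this pair is a solution, and every solution has loss $V$ and $\E H=0$. A continuous nonnegative function with zero integral vanishes on the support of the measure. So $H=0$ on each $\Z_a$, which proves part 1.

Under Assumption~\ref{a3}, Lemma~\ref{lem:kappa} gives $\kappa(r)<\infty$. Lemma~\ref{lem:rigid} then gives a map $v$ with $\hat a=v(a)$ almost surely. By continuity, $\hat q(v(a)\mid\cdot)=1$ on $\Z_a$. As the loss equals $V$, equation~\eqref{eq:bench} and continuity yield $\hat g(\cdot,v(a))=g(\cdot,a)$ on $\X_a$. This proves part 2.

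If $v(a)=v(b)$ with $a\ne b$, part 2 gives $g(\cdot,a)=g(\cdot,b)$ on $\X_a\cap\X_b$. Assumption~\ref{a4} forbids this, which proves part 3.

We turn to the converse. If Assumption~\ref{a2} fails, a point of $\Z_a\cap\Z_b$ shows that no IDM meets both Desiderata~\ref{d2} and~\ref{d3}. So let Assumption~\ref{a2} hold. It suffices to find, for all small $r$, a pair in $\G\times\Q_r$ that has loss $V$ and violates a desideratum. Indeed, if some solution meets the desiderata, the optimal value is at least $V$ by~\eqref{eq:bench}, and our pair is then a solution too.

If Assumption~\ref{a3} fails, split some $\Z_a$ into two disjoint nonempty compact sets. Apply Lemma~\ref{lem:build} to the resulting $k+1\le\hat k$ sets, and decode each code with the mean dynamics of its action. The loss is $V$ and Desideratum~\ref{d2} fails.

If Assumption~\ref{a4} fails for $a\ne b$, then $g(\cdot,a)$ on $\X_a$ and $g(\cdot,b)$ on $\X_b$ combine into one continuous function on the closed set $\X_a\cup\X_b$. Extend it to a continuous map $\X\to\X'$ by Tietze's theorem, one coordinate at a time. Apply Lemma~\ref{lem:build} with $\Z_a\cup\Z_b$ as a single set. Decode its code with this extension, and the other codes as before. The loss is $V$ and Desideratum~\ref{d3} fails.
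\end{proof}

For Theorem~\ref{thm:rate} we need an exponential version of Proposition~\ref{prop:leak} that does not involve $R$. Fix a pair in $\G\times\Q_r$ and take $v$ from Lemma~\ref{lem:rigid}. This map does not depend on the sample. Define
\[
W:=\ell(z)-\norm\eps^2,\qquad I:=\ind\big(\norm{\hat g(x,v(a))-g(x,a)}\ge\Delta/2\big),\qquad
\Phi:=\frac{\Prob(\hat a\ne v(a))}{4\kappa}+\frac{\Delta^2\,\E I}{16\beta}.
\]

\begin{proposition}\label{prop:exp}
Under the hypotheses of Theorem~\ref{thm:rate}, $\;4\log\E\,e^{-W/(4\beta)}\le2\tau-\Phi$.
\end{proposition}
\begin{proof}
Let $T:=\Delta^2+4\sigma^2\log(\hat k/\tau)$. Since $\beta\ge16\kappa T$, $\kappa\ge2$ and $\hat k\ge2$, we have $\beta\ge\max\{4\sigma^2,\Delta^2\}$. Put
\[
u_j:=\hat g(x,j)-g(x,a),\qquad w_j:=\norm{u_j}^2-2\langle u_j,\eps\rangle,
\]
so that $W=\sum_j\hat q(j\mid z)w_j+\beta H$. Assumption~\ref{a5} gives
\begin{equation}\label{eq:mgf}
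\E[e^{-w_j/(2\sigma^2)}\mid x,a]\le1,\qquad \E[e^{-w_j/(4\sigma^2)}\mid x,a]\le e^{-\norm{u_j}^2/(8\sigma^2)}.
\end{equation}
Let $t:=1-\hat q(v(a)\mid z)$, $S:=\min\{w_{v(a)},T\}$ and $Y:=\max_j(-w_j-T)_+$. Then $(1-t)w_{v(a)}\ge(1-t)S\ge S-tT$. Every $w_j$ is at least $-T-Y$, so the codes other than $v(a)$ contribute at least $-tT-Y$ to $W$. Hence
\begin{equation}\label{eq:four}
-W\le-S+Y+2Tt-\beta\bar H .
\end{equation}
We bound an exponential moment of each of the four terms. We use that $e^{y}\le1+2y$ and $e^{-y}\le1-y/2$ for $y\in[0,1]$.

First, by~\eqref{eq:mgf} and the choice of $T$,
\[
\E[e^{-S/(4\sigma^2)}\mid x,a]\le e^{-\norm{u_{v(a)}}^2/(8\sigma^2)}+e^{-T/(4\sigma^2)}\le(1+\tau)\,e^{-I\Delta^2/(32\sigma^2)}.
\]
Jensen's inequality with the exponent $4\sigma^2/\beta\le1$ gives $\E[e^{-S/\beta}\mid x,a]\le(1+\tau)e^{-I\Delta^2/(8\beta)}$. Thus
\[
\log\E\,e^{-S/\beta}\le\tau-\frac{\Delta^2\,\E I}{16\beta}.
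\]
Second, $e^{Y/\beta}\le e^{Y/(2\sigma^2)}\le1+e^{-T/(2\sigma^2)}\sum_je^{-w_j/(2\sigma^2)}$. Since $\hat ke^{-T/(2\sigma^2)}\le\tau$, \eqref{eq:mgf} gives
\[
\log\E\,e^{Y/\beta}\le\tau .
\]
Third, $2Tt/\beta\le t/(8\kappa)\le1$, so
\[
\log\E\,e^{2Tt/\beta}\le\frac{\E t}{4\kappa}.
\]
Fourth, $\E t=\Prob(\hat a\ne v(a))$, so Lemma~\ref{lem:rigid} gives
\[
\log\E\,e^{-\bar H}\le-\frac{\E\bar H}{2}\le-\frac{\E t}{2\kappa}.
\]
By~\eqref{eq:four} and H\"older's inequality, $4\log\E\,e^{-W/(4\beta)}$ is at most the sum of these four bounds, which is $2\tau-\Phi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
We first show that $\Phi\le\xi$ implies~\eqref{eq:impl}. Suppose $v(a)=v(b)$ with $a\ne b$. Wherever $\norm{g(x,a)-g(x,b)}\ge\Delta$, the point $\hat g(x,v(a))$ is at distance at least $\Delta/2$ from one of the two means. Assumption~\ref{a6} then gives $\E I\ge\gamma$, so $\Phi\ge\gamma\Delta^2/(16\beta)$. Consequently, if $\Phi\le\xi<\gamma\Delta^2/(16\beta)$, then $v$ is injective and
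\[
\err(\hat q)\le\Prob(\hat a\ne v(a))\le4\kappa\xi .
\]

It remains to prove $\Phi\le\xi$ in each case. Case 1 follows from Proposition~\ref{prop:exp} and Jensen's inequality. For the other two, let $\Gamma:=\max_\F(\Phi-2\tau-\eta_N)$. Independence and Proposition~\ref{prop:exp} give
\[
\E\,e^{N\Gamma/4}\le\sum_\F e^{N(\Phi-2\tau)/4}\big(\E\,e^{-W/(4\beta)}\big)^N\le M .
\]
By Markov's inequality, $\Gamma\le4\log(M/\delta)/N$ with probability at least $1-\delta$. This is case 2. By Jensen's inequality, $\E\Gamma\le4\log(M)/N$. Let $\hat\Phi$ be the value of $\Phi$ at the minimizer of the training loss. Then
\[
\E\hat\Phi\le\E\min_\F\eta_N+2\tau+\E\Gamma\le\min_\F\eta+2\tau+\frac{4\log M}N .
\]
Since $\hat\Phi\ge0$, Markov's inequality gives case 3.
\end{proof}

The lower bound uses a star-shaped state space. The meaning of the two actions at a leaf can be learned only from the rarely visited edge that joins it to the center.

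\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Construction.} Let $d=m$, $d'=2$, and
\[
\lambda:=\min\Big\{\tfrac12\max\{\eta_0,m/N\},\ \frac{25}{2\kappa}\Big\}\le\frac14,\qquad\omega:=\frac{\kappa\lambda}{100}\le\frac18 .
\]
For each $i\le m$, the state is the basis vector $e_i$ (a leaf) with probability $\omega/m$, and is uniform on the open segment from $0$ to $e_i$ (an edge) with probability $\lambda/m$. With the remaining probability, which exceeds $1/2$, it is $0$ (the center). The action is uniform on $\{\pm1\}$ and independent of $x$. For $\theta\in\{0,1\}^m$, let
\[
g_\theta(x,a):=\big(\tfrac12,\tfrac12\big)+\tfrac a2\big(\cos(\pi\langle\theta,x\rangle),\ \sin(\pi\langle\theta,x\rangle)\big),
\]
where $\pi$ denotes the usual constant in this proof. The family is indexed by $\theta$. If $\eta_0\le m/N$ (case I), process $\theta$ has $x'=g_\theta(x,a)$. If $\eta_0>m/N$ (case II), it follows the same rule, except that on the edges $\theta$ is replaced by a uniform element of $\{0,1\}^m$ drawn afresh for each transition.

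\emph{Property 1.} The next state lies on a circle of diameter $1$, so Hoeffding's lemma gives $\sigma=1/2$. The center alone gives Assumption~\ref{a6} with $\Delta=1$ and $\gamma=1/4$.

Two states $x,\tilde x$ of the star differ in at most two coordinates, so $\norm{g_\theta(x,a)-g_\theta(\tilde x,a)}\le\frac\pi{\sqrt2}\norm{x-\tilde x}$. Also $\norm{g_\theta(x,1)-g_\theta(x,-1)}=1$. By the triangle and Cauchy--Schwarz inequalities, the graphs of $g_\theta(\cdot,1)$ and $g_\theta(\cdot,-1)$ over the star are at distance at least $(1+\pi^2/2)^{-1/2}>1/3$. Let $q_\theta$ be the IDM that Lemma~\ref{lem:build} gives for these two graphs, and let $\F:=\{(g_\theta,q_\theta)\}_\theta$. Under process $\theta$, the pair $(g_\theta,q_\theta)$ has loss $0$ in case I. In case II its loss is at most $\lambda(1+\beta\log2)\le2\lambda\beta\le\eta_0\beta$. As $V\ge0$, we get $\min_\F\eta\le\eta_0$.

Next we bound $\kappa(r)$. The measure $\mu_a$ has an atom of mass at least $1/2$ at $z_a:=(0,g_\theta(0,a))$, a point that does not depend on $\theta$. The rest of its mass lies on disjoint \emph{branches}. Each branch is an open arc $t\mapsto(te_i,g_{\theta'}(te_i,a))$, $0<t<1$, together with the atom of mass $\omega/m$ at its far end if there is one. The arc starts at $z_a$, has speed less than $2$, and carries mass at least $\lambda/(2m)$ spread uniformly in $t$. So a branch has at most $1+2\omega/\lambda$ times the mass of its arc.

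Let $\dist(A,B)\ge1/3$ and $U:=\Z\setminus(A\cup B)$. If $z_a\in U$, then $\min\{\mu_a(A),\mu_a(B)\}\le\mu_a(U)$. Otherwise, say $z_a\in A$. Along any branch that meets $B$, the function $\dist(\cdot,A)$ is $2$-Lipschitz in $t$ and rises from $0$ to at least $1/3$. Hence at least a sixth of the mass of that arc lies in $U$. Summing over these branches gives $\mu_a(B)\le6(1+2\omega/\lambda)\mu_a(U)$. Therefore
\[
\kappa(r)\le26+48\omega/\lambda=26+0.48\kappa\le\kappa .
\]

\emph{Property 2.} Draw $\theta$ uniformly, and let $\hat q$ be the output of the method. At most one injective map $v_0$ has $\hat q(v_0(a)\mid z_a)>1/2$ for both actions. If there is none, let $v_0$ be a fixed injective map. In either case $v_0$ depends only on $\hat q$, and every other injective map has error at least $1/8$ from the center alone. For the given $\hat q$ and $\theta$, define, over a fresh transition,
\[
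X:=\Prob\big(\hat a\ne v_0(a)\text{ and $x$ is a leaf}\big).
\]
Since $X\le\omega\le1/8$, we have $\err(\hat q)\ge X$.

The two transitions from the leaf $e_i$ are the same for every $\theta$, and flipping $\theta_i$ exchanges their actions. Because $v_0$ is injective, the contributions of this leaf to $X$ under $\theta_i=0$ and $\theta_i=1$ sum to at least $\omega/m$. In case II the data are independent of $\theta$. In case I, $\theta_i$ is uniform given the data whenever edge $i$ is not sampled, which happens with probability at least $1-N\lambda/m\ge1/2$. In both cases $\E X\ge\omega/4$. Together with $X\le\omega$, this gives $\Prob(X\ge\omega/8)\ge1/7$. The same bound then holds for at least one fixed $\theta$. Finally, $\omega/8\ge\min\{\kappa(\eta_0+m/N)/3200,\ 1/64\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
In both parts we exhibit a pair with small excess loss and apply part 1 of Theorem~\ref{thm:rate}.

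\emph{Part 1.} Let $s\ge1$. Choose $c\in(0,1/2)$ with $\rho:=c^2/2>\max\{3\alpha,\ 1/8-\zeta\}$. Let $f_a(z)$ be the norm of the first $d_1$ coordinates of $x'-g(x,a)$, and let $B_a:=\{f_a\le c\}$. The function $f_a$ is $(1+L)$-Lipschitz and is at least $1-c$ on $B_b$ for $b\ne a$. So Lemma~\ref{lem:build} applies with $r:=(1-2c)/(2+L)$ and gives an IDM $q^*$. For the pair $(g^*,q^*)$ we have $W=0$ when $\norm{n_1}\le cs$, and always
\[
W\le L^2+2L\norm{n_1}/s+\beta\log\hat k .
\]
The Gaussian tail in the fixed dimension $d_1$ yields $\eta(g^*,q^*)\le e^{-(\rho-o(1))s^2}$, uniformly in $\beta\ge1$.

Assumption~\ref{a5} holds with $\sigma:=e^{\alpha s^2}$. Each $\mu_a$ is an $(L+L^2+\sigma)$-Lipschitz image of a standard Gaussian. By Lemma~\ref{lem:kappa} we may take $\kappa=C\sigma$, where $C$ depends only on $L$ and $r$. Take $\tau=e^{-s^2}$ and the least $\beta$ allowed in Theorem~\ref{thm:rate}, so that $1\le\beta=e^{(3\alpha+o(1))s^2}$. Every pair within $e^{-s^2}$ of the infimum has $\xi\le e^{-(\rho-o(1))s^2}$. Then $\beta\xi\to0$, so~\eqref{eq:impl} gives $\err(\hat q)\le e^{-(\rho-\alpha-o(1))s^2}$ for large $s$. None of these estimates involves $d$ or $d_2$.

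\emph{Part 2.} Let $B_a$ be the graph of $g(\cdot,a)$ over the states where $\min_{b\ne a}\norm{g(x,a)-g(x,b)}\ge(2+L)r$. For small $r$ these sets are nonempty. They are at pairwise distance at least $(2+L)r/(1+L)>r$, so Lemma~\ref{lem:build} gives an IDM $q^*$. Since $\Prob(z\notin B_a)=o(r)$, we have $\Loss(g^*,q^*)\le(L^2+\beta\log\hat k)\,o(r)$.

By Lemma~\ref{lem:kappa} we may take $\kappa=C/r$ for $r\le1$. Take $\tau=r^2$ and $\beta=32\kappa\Delta^2$. This $\beta$ is allowed because Assumption~\ref{a5} holds for every $\sigma>0$. Every pair within $r$ of the infimum has $\xi=o(r)$. Thus $\beta\xi\to0$ and $\kappa\xi\to0$, and~\eqref{eq:impl} gives the claim.
\end{proof}

We finish with the claims of Remark~\ref{rem:vq}. A \emph{vector-quantized IDM} consists of a continuous map $h:\Z\to\R^n$ and distinct codewords $c_1,\dots,c_{\hat k}\in\R^n$. It outputs the index of the codeword nearest to $h(z)$, with ties broken by the smallest index. In its loss, the entropy is replaced by the commitment term $\min_j\norm{h(z)-c_j}^2$.

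\begin{proposition}\label{prop:vq}
Consider this loss over $\G$ and the vector-quantized IDMs.
\begin{enumerate}
\item Suppose $R=0$ and Assumptions~\ref{a1}--\ref{a4} hold. If $\beta>0$, minimizers exist and all of them meet Desiderata~\ref{d1}--\ref{d3}. If $\beta=0$, $\hat k>k$ and some $\Z_a$ has more than one point, some minimizer violates Desideratum~\ref{d2}.
\item Theorem~\ref{thm:rate} holds with $\Q_r$ replaced by the vector-quantized IDMs whose map $h$ is $(1/r)$-Lipschitz and whose codewords are at pairwise distance at least $3$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Part 1.} Let $q^*$ be as in the proof of Theorem~\ref{thm:exact}. The map $h=\sum_jq^*(j\mid\cdot)c_j$ and the FDM $g^*$ have zero loss, so every minimizer has zero loss. If $\beta>0$, continuity then forces $h(\Z_a)$ to lie in the finite codebook. This image is connected, so it is a single codeword $c_{v(a)}$. Desiderata~\ref{d1} and~\ref{d2} follow, and Desideratum~\ref{d3} follows as in the proof of Theorem~\ref{thm:exact}.

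Now let $\beta=0$, and number the actions so that $\Z_k$ has more than one point. By Tietze's theorem there is a continuous $f:\Z\to\R$ that equals $a$ on $\Z_a$ for $a<k$, maps $\Z_k$ into $[k,k+1]$, and takes both values $k$ and $k+1$ on $\Z_k$. Take $h=fe_1$ and $c_j=je_1$. Since $g^*(\cdot,k+1)=g(\cdot,k)$, the loss with $g^*$ is zero. Yet the code changes within the connected set $\Z_k$.

\emph{Part 2.} The proof of Theorem~\ref{thm:rate} does not use continuity of $\hat q$. About the penalty, it uses only that it is nonnegative and that~\eqref{eq:two} holds for some sets $C_j$ at pairwise distance at least $r$. The sets $C_j:=\{z:\norm{h(z)-c_j}\le1\}$ are at such a distance. The IDM outputs $j$ on $C_j$, and the commitment term exceeds $1$ outside $\bigcup_jC_j$. So~\eqref{eq:two} holds with the commitment term in place of $H$.
\end{proof}

\end{document}
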